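# Deterministic Incremental Methods with Polynomially Many Local Oracle Calls Need Nearly $d\log(1/\varepsilon)$ Laps at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users on a ring hold private 1-Lipschitz convex functions and firmly nonexpansive mappings on $\mathbb R^d$. They want to minimize the average of the functions over the common fixed points in the unit ball. This paper asks how many laps of the ring are needed to reach accuracy $\varepsilon$ in the objective and in the average fixed point residual. Messages are unrestricted, and the users may make $Q$ adaptive oracle calls in total, including exact proximal steps. Suppose that $Q$ is at least a suitable polynomial in $d$ and $\log(1/\varepsilon)$, that $d$ exceeds a constant multiple of $\log(dQ)$, and that $\varepsilon\le1/600$. We show that the optimal number of laps for deterministic methods is $\min\{1/\varepsilon,\ d\log(1/\varepsilon)\}$, up to a factor $O(\log^2(dQ))$. The lower bound already holds for finding a common point of two polyhedra by exact projections. For a fixed number of users whose mappings are metric projections, the optimal number for randomized methods is $\min\{1/\varepsilon,\ \sqrt d\log(1/\varepsilon)\}$, up to the same factor. Thus, at high accuracy, polynomial local work saves almost no communication unless it is randomized.

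**Keywords:** communication complexity; fixed point; incremental method; nonexpansive mapping; nonsmooth convex optimization; randomization

**AMS Subject Classification:** 65K05; 68Q17; 90C25; 90C60

## 1. Introduction

Incremental methods let the users of a network solve a joint optimization problem by working on their own data in turn [17]. This paper considers the following problem. User $i\in\mathcal I:=\{1,\dots,I\}$ has a convex function $f^{(i)}$ and a firmly nonexpansive mapping $T^{(i)}$ on $\mathbb R^d$, and the goal is to

$$\text{minimize } f(x):=\frac1I\sum_{i\in\mathcal I}f^{(i)}(x)\quad\text{subject to } x\in X:=B\cap\bigcap_{i\in\mathcal I}\mathrm{Fix}\big(T^{(i)}\big),\tag{1}$$

where $B$ is the closed unit ball. Iiduka [13] proposed a method for such problems in which a point circulates around a ring. At each visit, the user evaluates one subgradient and applies its mapping once. The analysis in [13] is asymptotic.

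A user need not stop after one evaluation. It could approximate projections and proximal steps, explore its constraint set, and forward everything it has learned. We ask how many *laps* of the ring remain necessary when every user may do a polynomial amount of such work.

The published lower bounds do not answer this question. Those in [2, 20] restrict the form of the local computations. Those in [22, 23] allow arbitrary algorithms and proximal oracles, but use a dimension that grows at least linearly with the number of oracle calls. They therefore do not apply when a user can make, say, $d^{10}$ calls.

Bounds that tolerate so many calls are known for *parallel* optimization, where the calls of a round form one nonadaptive batch. Nemirovski [18] proved a bound of order $d^{1/3}\log(1/\varepsilon)$ on the cube, and Bubeck et al. [7] proved one of order $\sqrt d$ on the ball, both up to logarithms. Our users are stronger. A lap can evaluate any batch, and in addition a user can run an entire cutting-plane or sampling algorithm on its own data during one visit.

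This paper makes three contributions, under the conditions stated in the abstract.

1. Every deterministic method needs $\min\{1/\varepsilon,d\log(1/\varepsilon)\}$ laps, up to logarithms in $d$ and $Q$ (Theorem 3.1). This is the main result. At high accuracy, the center of gravity method, with two calls per visit, is therefore nearly optimal.
2. Every randomized method needs $\min\{1/\varepsilon,\sqrt d\log(1/\varepsilon)\}$ laps, up to logarithms (Theorem 3.2). We also obtain a trade-off between laps and random bits (Corollary 3.1).
3. The deterministic bound is attained for arbitrary firmly nonexpansive mappings (Theorem 4.1). The randomized bound is attained by an interior-point method when the mappings are projections and $I$ is fixed (Theorem 4.2). Hence, in this model, the $\sqrt d$ rounds of interior-point decomposition can be neither substantially reduced nor derandomized.

Several ideas come from earlier work. Splitting a chain of coordinates between two users is due to [2, 22], and nesting rescaled instances goes back to [18]. The auxiliary norm in subsection 3.2 is a variant of the wall function of [7]. The adversary in subsection 3.1 exploits the gap between what finitely many calls certify about a convex set from the inside and from the outside, as does the lower bound for deterministic volume computation [4]. A price of determinism has also been studied in nonsmooth nonconvex optimization [14]. The methods in Section 4 are assembled from known techniques, which are credited there.

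Section 2 contains the preliminaries and the model. Section 3 proves the lower bounds, Section 4 gives the matching methods, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Nonexpansivity, contacts, and propositions

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $\mathrm d_C$ for the distance to $C$.

**Proposition 2.1.** *Let $T$ be firmly nonexpansive and $A:=\mathrm{Id}-T$.*

(i) [5, Proposition 4.2] *$\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle$ for all $x,y$. In particular, $A$ is nonexpansive, and $\langle Ax,z-Tx\rangle\le0$ for $z\in\mathrm{Fix}(T)$.*

(ii) *If $\bar x$ is a convex combination of points $x_q\in B$ with $\|Ax_q\|\le\tau$, then $\|A\bar x\|\le\tau+\sqrt{2\tau}$.*

*Proof of (ii).* Let $\alpha_q$ be the weights. Since $\sum_q\alpha_q(\bar x-x_q)=0$, part (i) gives
$$\sum_q\alpha_q\|A\bar x-Ax_q\|^2\le-\sum_q\alpha_q\langle Ax_q,\bar x-x_q\rangle\le2\tau .$$
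Hence $\|A\bar x-Ax_q\|\le\sqrt{2\tau}$ for some $q$. ∎

A *contact* of a convex function $F\colon\mathbb R^n\to\mathbb R$ is a pair $(x,a)$, where $a$ is affine, $a\le F$, and $a(x)=F(x)$. We use the subdifferential rules in the following form. A contact of a sum at $x$ is a sum of contacts at $x$. A contact of a maximum at $x$ is a convex combination of contacts at $x$ of the functions that attain the maximum there.

**Proposition 2.2.** *Let $F\colon\mathbb R^n\to\mathbb R$ be convex and $(x,s):=P_{\mathrm{epi}F}(y)$. There is a contact $(x,a)$ of $F$ with $P_{\mathrm{epi}\,a}(y)=(x,s)$. Consequently, $P_{\mathrm{epi}F'}(y)=(x,s)$ for every convex $F'$ having the contact $(x,a)$.*

*Proof.* If $y\in\mathrm{epi}F$, any contact at $x$ works. Otherwise, $s=F(x)$ and $y-(x,s)$ is a positive multiple of $(g,-1)$ for some $g\in\partial F(x)$. Take $a:=F(x)+\langle g,\cdot-x\rangle$. The last claim follows from $(x,s)\in\mathrm{epi}F'\subset\mathrm{epi}\,a$. ∎

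**Proposition 2.3** [3, Lemma 2.2]. *If $w$ is uniform on the unit sphere of a $D$-dimensional Euclidean space, $z$ is fixed, and $\eta>0$, then $\Pr(|\langle w,z\rangle|>\eta\|z\|)\le2e^{-D\eta^2/2}$.*

### 2.2 Assumptions, notation, and main problem

**Assumption 2.1.**

- (A1) $I\ge2$, and each $f^{(i)}\colon\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz.
- (A2) Each $T^{(i)}$ is firmly nonexpansive, and $X\ne\emptyset$.
- (A3) A *call* to user $i$ submits a point $x$ and requests one of three answers: $T^{(i)}x$; the value $f^{(i)}(x)$ with a subgradient; or $\mathrm{prox}_{\lambda f^{(i)}}(x)$ for a chosen $\lambda>0$. The selection of subgradients is part of the instance.

An *$(R,Q)$-method* visits the users in the order $1,\dots,I$, repeats this lap $R$ times, and returns a point. During a visit it may call only the visited user, and it makes at most $Q\ge1$ calls in total. Each call, and the output, may depend on *all* earlier answers. Thus messages, memory, and arithmetic are unrestricted.

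A randomized method may also use a random seed. All rules are measurable, and the choices in our proofs are made measurably. The method of [13], with $B$ as each user's bounding set, is deterministic and makes two calls per visit.

Let $f^\star:=\min_Xf$ and $\varepsilon\in(0,1]$.

**Problem 2.1.** *Under Assumption 2.1, find an $\varepsilon$-solution, that is, $x\in B$ with*
$$f(x)\le f^\star+\varepsilon\quad\text{and}\quad\frac1I\sum_{i\in\mathcal I}\big\|x-T^{(i)}x\big\|\le\varepsilon .$$

A randomized method *solves* an instance if it succeeds with probability at least $2/3$.

The lower bounds use two small classes of instances. Let $C_1,C_2$ be closed convex sets with a common point in $B$. Give $C_1$ to the first $\lceil I/2\rceil$ users and $C_2$ to the others. A user who has $C_\sigma$ uses

- (a) $f^{(i)}=0$ and $T^{(i)}=P_{C_\sigma}$ (constraints only), or
- (b) $f^{(i)}=\mathrm d_{C_\sigma}$, with subgradient $0$ on $C_\sigma$, and $T^{(i)}=\mathrm{Id}$ (objectives only).

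In both classes, each call can be answered from one projection onto $C_\sigma$. Each group contains at least $I/3$ users, so an $\varepsilon$-solution satisfies
$$\mathrm d_{C_1}(x)+\mathrm d_{C_2}(x)\le3\varepsilon.\tag{2}$$

## 3. Lower Bounds on the Number of Laps

Both lower bounds come from one game. Put
$$n:=d-1,\qquad L:=\ln(100\,dQ),\qquad\eta:=2\sqrt{L/n}.$$
Let $k$ be even with $2\le k\le n/2$, and let $v_1,\dots,v_k$ be a uniformly random orthonormal frame in $\mathbb R^n$. Let $P_j$ be the projection onto $\{v_1,\dots,v_{j-1}\}^\perp$. Define
$$p:=\frac1{\sqrt k}\sum_{j=1}^kv_j,\qquad\xi_0:=1,\qquad\xi_j(x):=\sqrt k\,\langle v_j,x\rangle,\qquad e_j:=\xi_{j-1}-\xi_j\quad(1\le j\le k).$$
We call $e_j$ the $j$th *link*.

The game has $k$ stages. Side 1 is active in odd stages and side 2 in even stages. Link $j$ is *owned* by the side that is inactive in stage $j$. Let $h_{\sigma,r}$ be the sum of the links among $e_1,\dots,e_r$ owned by side $\sigma$, with $h_{\sigma,0}:=0$. Put
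$$\psi_\sigma:=h_{\sigma,k}+\tfrac12\xi_k,\qquad\ell_\sigma:=\psi_\sigma-\tfrac12.$$
The affine functions $h_{\sigma,r}$ and $\ell_\sigma$ are $k$-Lipschitz. Since $\sum_je_j=1-\xi_k$ and $\xi_j(p)=1$,
$$\ell_1+\ell_2=0,\qquad\ell_\sigma(p)=h_{\sigma,r}(p)=0,\qquad\|p\|=1.\tag{3}$$
If $\sigma$ is active in stage $j$, it does not own link $j$. Hence
$$\psi_\sigma=h_{\sigma,j-1}+\sqrt k\,\langle w_j,\cdot\rangle,\qquad\|w_j\|\le\sqrt k,\tag{4}$$
where $w_j$ is a linear combination of $v_j,\dots,v_k$ with nonrandom coefficients in $[-1,1]$.

In stage $j$, an adversary displays a finite convex function, called the *model*, for the active side. A player chooses any contact of the model. The adversary may then update the model, the player may choose again, and so on. The models in stage $j$ may depend only on $v_1,\dots,v_{j-1}$ and on earlier contacts. The player sees the frame only through the models.

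A *test* in stage $j$ is an inequality
$$|\langle w,z\rangle|\le\eta\,\|w\|\,\|P_jz\|.$$
Here $w$ is a nonrandom linear combination of $v_j,\dots,v_k$, and $z$ is determined by $v_1,\dots,v_{j-1}$ and the play so far. Conditionally on these data, $w/\|w\|$ is uniform on a sphere in dimension at least $n/2$. By Proposition 2.3, the test fails with conditional probability at most $2e^{-L}$. Test outcomes are not shown to the player.

**Definition 3.1.** A *defence* is a strategy for the adversary that attaches at most $2k$ tests to each contact and finally declares convex $2k$-Lipschitz functions $G_1,G_2$. Whenever all tests pass, the following must hold.

- (G1) Every contact $(x,a)$ chosen on side $\sigma$ is a contact of $G_\sigma$, and $G_\sigma(x)\ge\psi_\sigma(x)$.
- (G2) $G_\sigma(p)\le1/8$ for $\sigma=1,2$.

The defence is *oblivious* if $G_1,G_2$ depend only on the frame and (G2) always holds.

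We first show that defences yield lower bounds.

**Lemma 3.1.** *Let $2\le K\le n/2$ and $\varepsilon\le1/600$. Suppose that a defence exists for every even $k\in[2,K]$. Then every deterministic $(R,Q)$-method that solves all instances of class (a), or all instances of class (b), satisfies*
$$R\ge\frac1{1200}\min\left\{\frac1\varepsilon,\ \frac{K\ln(1/\varepsilon)}{\ln K}\right\}.\tag{5}$$
*This remains true if $C_1,C_2$ are restricted to polyhedra with at most $Q+2$ facets. If the defences are oblivious, then (5) also holds for randomized methods on the full classes (a) and (b).*

*Proof.* Fix an even $k\in[2,K]$, and put $\rho:=2^{-7}k^{-1}$ and $\delta:=2^{-15}k^{-2}$.

*Step 1: nesting.* For each $t\ge0$ we construct a strategy for $tk$ alternating stages that uses $t$ independent frames. It ends with convex functions $F_1,F_2$, affine functions $m_1=-m_2$, and a point $x^\circ$. When all tests pass, these satisfy:

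- (P1) Every contact $(x,a)$ chosen on side $\sigma$ is a contact of $F_\sigma$, and $F_\sigma(x)\ge m_\sigma(x)+\delta^{t-1}/16$.
- (P2) $F_\sigma(x^\circ)\le m_\sigma(x^\circ)$, $\|x^\circ\|\le2$, and $|m_\sigma(x^\circ)|\le1$.
- (P3) $F_\sigma$ is $3k$-Lipschitz and $m_\sigma$ is $2k$-Lipschitz.

For $t=0$, take everything to be zero.

Let $t\ge1$. During the first $k$ stages, run the defence, but add $\|\cdot\|/8-3/8$ to every displayed model. By the sum rule, each chosen contact yields a contact of the defence's own model at the same point, and we pass that contact to the defence. At the end put $\widehat G_\sigma:=G_\sigma+\|\cdot\|/8-3/8$. By (G1), the chosen contacts $(x,a)$ are contacts of $\widehat G_\sigma$. Moreover, (G1), (G2), and (3) give
$$\widehat G_\sigma(x)-\ell_\sigma(x)\ge\frac{1+\|x\|}8\ \text{ at these contacts},\qquad\widehat G_\sigma(p)-\ell_\sigma(p)\le-\frac18.\tag{6}$$

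During the remaining stages, run the strategy for $t-1$ in the variable $x':=(x-p)/\rho$. When its model is $M$, display
$$x\mapsto\max\{\widehat G_\sigma(x),\ \ell_\sigma(x)+\delta M(x')\}.$$
A contact of this function at $x$ is a convex combination of an affine minorant of $\widehat G_\sigma$ and $\ell_\sigma+\delta a'$, where $(x',a')$ is a contact of $M$. If the second weight is zero, take any contact of $M$ at $x'$. Pass $(x',a')$ to the inner strategy. With the output $F'_\sigma,m'_\sigma,y^\circ$ of that strategy, define
$$F_\sigma(x):=\max\{\widehat G_\sigma(x),\ \ell_\sigma(x)+\delta F'_\sigma(x')\},\qquad m_\sigma(x):=\ell_\sigma(x)+\delta m'_\sigma(x'),\qquad x^\circ:=p+\rho y^\circ.$$

Property (P3) follows from $\delta/\rho=1/(256k)$.

For (P2), note that $\|x^\circ-p\|\le2\rho$. Thus $\|x^\circ\|\le2$ and $|m_\sigma(x^\circ)|\le2k\rho+\delta\le1$. Since $\widehat G_\sigma-\ell_\sigma$ is $4k$-Lipschitz, (6) gives
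$$\widehat G_\sigma(x^\circ)-\ell_\sigma(x^\circ)\le-\tfrac18+8k\rho=-\tfrac1{16}\le\delta m'_\sigma(y^\circ).$$
Together with $F'_\sigma(y^\circ)\le m'_\sigma(y^\circ)$, this proves (P2).

For (P1), the inner properties (P2) and (P3) give
$$\delta\max\{F'_\sigma(x'),|m'_\sigma(x')|\}\le8k\delta(1+\|x'\|)\le\frac{1+\|x\|}{16}\qquad(x\in\mathbb R^n).$$
At a contact from the first $k$ stages, (6) therefore gives $F_\sigma(x)=\widehat G_\sigma(x)\ge m_\sigma(x)+1/16$. At a later contact, $(x',a')$ is a contact of $F'_\sigma$. Hence $F_\sigma(x)$ equals the displayed value and $a\le F_\sigma$. Also, $F_\sigma(x)-m_\sigma(x)\ge\delta(F'_\sigma-m'_\sigma)(x')\ge\delta^{t-1}/16$. This proves (P1).

If the defence is oblivious, then $F_1,F_2$ depend only on the frames, and (P2) and (P3) always hold.

*Step 2: the sets.* In $\mathbb R^d=\mathbb R^n\times\mathbb R$, define
$$C_1:=\{(y,s):8ks\ge F_1(4y)\},\qquad C_2:=\{(y,s):-8ks\ge F_2(4y)\}.$$
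By (P2), both sets contain the point $(x^\circ/4,\ m_1(x^\circ)/(8k))\in B$.

Suppose that $2R+2\le tk$. Run the method with one stage for each half-lap. Answer each call by projecting onto the set defined as above, with the current model in place of $F_\sigma$. Let the player choose the corresponding contact from Proposition 2.2. In two further stages, project the output $\hat x$ in the same way on each side, obtaining $z_1$ and $z_2$.

There are at most $Q+2\le3Q$ contacts, each with at most $2k\le d$ tests. Thus some test fails with probability at most $6dQe^{-L}=0.06$.

Suppose that all tests pass. By (P1) and Proposition 2.2, all answers are correct for $C_1,C_2$. The simulated run is therefore the true run on this instance, and $z_\sigma=P_{C_\sigma}(\hat x)$. The affine function $\Gamma(y,s):=s-m_1(4y)/(8k)$ is $\sqrt2$-Lipschitz, and (P1) gives
$$\Gamma(z_1)\ge\frac{\delta^{t-1}}{128k},\qquad\Gamma(z_2)\le-\frac{\delta^{t-1}}{128k}.$$
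Hence $\mathrm d_{C_1}(\hat x)+\mathrm d_{C_2}(\hat x)\ge\|z_1-z_2\|\ge\delta^{t-1}/(96k)$. By (2), the method fails if
$$\varepsilon\le\frac{\delta^{t-1}}{300k}.\tag{7}$$

For a deterministic method, fix frames for which all tests pass. This gives a failing instance. We may then enlarge each $C_\sigma$ to the intersection of the half-spaces given by its contacts. By Proposition 2.2, no answer changes.

For a randomized method and an oblivious defence, the instance is independent of the seed. Some fixed instance therefore has failure probability at least $0.94$.

In either case, (7) forces $2R+2>tk$. Since $k$ is even, $R\ge tk/2$.

*Step 3: the parameters.* If $1/(300\varepsilon)\le K$, take $t=1$ and the largest even $k\le1/(300\varepsilon)$. Then $R\ge1/(1200\varepsilon)$.

Otherwise, take the largest even $k\le K$ and the largest $t$ satisfying (7). Then $t\ge1$ and $\varepsilon>\delta^t/(300k)\ge\delta^{2t}$. Since $\ln(1/\delta)\le17\ln K$ and $k\ge K/2$, we obtain $R\ge K\ln(1/\varepsilon)/(136\ln K)$. ∎

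### 3.1 Deterministic methods

**Theorem 3.1.** *Let $\varepsilon\le1/600$ and*
$$K:=\frac{d-1}{32\ln(100\,dQ)}\ge2.$$
*Every deterministic $(R,Q)$-method that solves all instances of class (a), or all instances of class (b), satisfies (5). This remains true if $C_1,C_2$ are restricted to polyhedra with at most $Q+2$ facets.*

To compare this with earlier bounds, note that Theorem 3.1 gives $R=\Omega(1/\varepsilon)$ as soon as $d\ge C\varepsilon^{-1}\ln(dQ)$, for an absolute constant $C$. The dimension is logarithmic in the number of calls, whereas it is at least linear in [22, 23]. For $\varepsilon\le d^{-2}$, the theorem gives
$$R=\Omega\left(\frac{d\ln(1/\varepsilon)}{\ln d\,\ln(dQ)}\right).$$
Class (a) with polyhedra is the setting in which [13] builds its mappings from projections onto half-spaces, except that each user here receives exact projections onto its whole polyhedron.

The adversary below remembers the values it has reported. It also remembers one linear functional for each contact, which is enough to keep all reported affine functions valid. It commits to nothing else.

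*Proof.* Let $k\le K$ be even, so that $\eta^2k\le1/8$, and put $\omega:=\eta k$. By Lemma 3.1, it suffices to construct a defence.

*The model.* For each side $\sigma$, keep its earlier contacts $(x_q,a_q)$, their values $\varphi_q:=a_q(x_q)$, and a finite set $U$ of vectors of norm at most 1, initially empty. Identify vectors with linear functionals. In stage $j$, define the compact convex set of affine functions
$$\mathcal A:=\mathrm{conv}\{h_{\sigma,r}:0\le r<j\}+\omega\,\mathrm{conv}\big(U\cup\{u:u=P_ju,\ \|u\|\le1\}\big),$$
and let
$$\mathcal S:=\{b-c:\ b\in\mathcal A,\ c\ge0,\ b(x_q)-c\le\varphi_q\text{ for all }q\}.$$
The model is $M:=\sup\mathcal S$. It is finite and convex, and it depends only on $v_1,\dots,v_{j-1}$ and earlier contacts.

The set $\mathcal S$ is nonempty, closed, convex, and stable under subtraction of positive constants. By the biconjugation theorem, it contains every affine minorant of $M$. Thus any contact $(x,a)$ chosen by the player has the form
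$$a=h+\omega u'-c,\tag{8}$$
where $h\in\mathrm{conv}\{h_{\sigma,r}:r<j\}$, $c\ge0$, and $u'\in\mathrm{conv}(U\cup\{u\})$ for a single vector $u=P_ju$ with $\|u\|\le1$. Add $u$ to $U$ and record the contact. At the end, declare
$$G_\sigma:=\max\{0,\ \max_qa_q\}.$$
By (8), this function is Lipschitz with constant $k+\omega\le2k$.

*Consistency.* We claim that the zero function and every recorded $a_q$ belong to all later sets $\mathcal S$ of the same side. Representation (8) stays available because $u$ has been added to $U$. The existing constraints hold when $a_q$ is recorded. When a new constraint is added at a point $x$, its right-hand side is $M(x)$, so all current members of $\mathcal S$ satisfy it. The claim follows by induction.

In particular, $\varphi_q\ge0$ and $a_{q'}(x_q)\le\varphi_q$ for all $q,q'$. Hence every $(x_q,a_q)$ is a contact of $G_\sigma$.

*The value at $p$.* Attach to the new contact the test with $w=k^{-1/2}\sum_{r\ge j}v_r$ and $z=u$. If it passes, then $\langle u,p\rangle\le\eta$. If all these tests pass, then (3) and (8) give $G_\sigma(p)\le\omega\eta=\eta^2k\le1/8$. This is (G2).

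*The values at the contacts.* Let $\Delta:=\{\alpha:\alpha_q\ge0,\ \sum_q\alpha_q\le1\}$, indexed by the earlier contacts of side $\sigma$. For $b\in\mathcal A$, the smallest admissible $c$ is $\max_{\alpha\in\Delta}\sum_q\alpha_q(b(x_q)-\varphi_q)$. The minimax theorem therefore gives
$$M(x)=\min_{\alpha\in\Delta}\max_{b\in\mathcal A}\Big[b(x)-\sum_q\alpha_qb(x_q)+\sum_q\alpha_q\varphi_q\Big].$$
Let $\alpha$ be a minimizer at the new contact point $x$, and put $z:=x-\sum_q\alpha_qx_q$. This vector is determined by the play so far. Attach the test for $w_j$ and $z$. If it passes, then (4) gives $\sqrt k\langle w_j,z\rangle\le\omega\|P_jz\|$.

Choose $b=h_{\sigma,j-1}+\omega P_jz/\|P_jz\|\in\mathcal A$, omitting the last term if $P_jz=0$. Using (4) again,
$$\begin{aligned}M(x)&\ge h_{\sigma,j-1}(x)-\sum_q\alpha_qh_{\sigma,j-1}(x_q)+\omega\|P_jz\|+\sum_q\alpha_q\varphi_q\\&\ge\psi_\sigma(x)+\sum_q\alpha_q\big(\varphi_q-\psi_\sigma(x_q)\big).\end{aligned}$$
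By induction over the contacts, $\varphi_q\ge\psi_\sigma(x_q)$ for all $q$. This proves (G1). Each contact has two tests, so we have constructed a defence. ∎

Because $Q$ enters only through its logarithm, the theorem also limits the benefit of a short random seed.

**Corollary 3.1.** *There is an absolute constant $c>0$ with the following property. Suppose that $\varepsilon\le d^{-2}$ and $b+\ln(dIQ)\le cd$. If an $(R,Q)$-method using $b$ random bits succeeds with positive probability on every instance of class (a), then*
$$(R+1)\big(b+\ln(dIQ)\big)\ge c\,\frac{d\ln(1/\varepsilon)}{\ln d}.$$

*Proof.* Run the method for all $2^b$ seeds during the same laps. In one further lap, evaluate the residuals of all outputs that lie in $B$, and return the best one. This is a deterministic $(R+1,\,2^b(Q+I))$-method that solves class (a). Apply Theorem 3.1. For $\varepsilon\le d^{-2}$, the second term in (5) is the smaller one. ∎

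### 3.2 Randomized methods

**Theorem 3.2.** *Let $\varepsilon\le1/600$ and*
$$K:=\frac18\sqrt{\frac{d-1}{\ln(100\,dQ)}}\ge2.$$
*Every randomized $(R,Q)$-method that solves all instances of class (a), or all instances of class (b), satisfies (5).*

The bound has the threshold $\sqrt d$ of the parallel bound in [7]. It holds, however, against adaptive local calls and exact projections, and it grows in proportion to $\ln(1/\varepsilon)$.

*Proof.* Let $k\le K$ be even, so that $\eta k\le1/4$, and put $\omega:=2\eta\sqrt k$. We construct an oblivious defence. For $1\le j\le k+1$, define
$$N_j(x):=\max\{\langle u,x\rangle:\ \|u\|\le1,\ |\langle u,v_r\rangle|\le\eta\text{ for all }r<j\},\qquad N:=N_{k+1}.$$
Then $0\le N\le N_j$, $N_j(x)\ge\|P_jx\|$, and $N(p)\le\eta\sqrt k$. Let $O_\sigma$ be the set of indices of the $k/2$ links owned by $\sigma$, and declare
$$G_\sigma:=\omega N+\sum_{r\in O_\sigma}\max\{e_r,\omega N\}.$$
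The links of one side involve disjoint sets of frame vectors. Hence $G_\sigma$ is Lipschitz with constant $k+k\omega\le2k$. Also, $G_\sigma(p)\le k\omega\eta\sqrt k=2\eta^2k^2\le1/8$, which is (G2).

In stage $j$, display for the active side $\sigma$ the model
$$M:=\big(1+|\{r\in O_\sigma:r>j\}|\big)\,\omega N_j+\sum_{r\in O_\sigma,\ r<j}\max\{e_r,\omega N_j\}.$$
It depends only on $v_1,\dots,v_{j-1}$. By the sum and maximum rules, a contact $(x,a)$ of $M$ has the form
$$a=\sum_{r\in O_\sigma,\ r<j}\alpha_re_r+\Big(1+\frac k2-\sum_r\alpha_r\Big)\omega\langle u,\cdot\rangle,$$
where $\alpha_r\in[0,1]$ and $u$ is a maximizer in the definition of $N_j(x)$. Attach the tests for $(v_r,u)$ and $(v_r,x)$, $r\ge j$, and suppose that they pass.

The tests for $u$ make it feasible in the definition of $N$. Hence $\langle u,\cdot\rangle\le N$ and $N(x)=N_j(x)$. Since $j\notin O_\sigma$, a termwise comparison gives $a\le G_\sigma$.

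The tests for $x$ give $|\xi_r(x)|\le\eta\sqrt k\|P_jx\|\le\omega N(x)/2$ for $r\ge j$. Thus $e_r(x)\le\omega N(x)$ for $r>j$, and so $G_\sigma(x)=M(x)=a(x)$. Finally,
$$G_\sigma(x)\ge h_{\sigma,k}(x)+\omega N(x)\ge\psi_\sigma(x).$$
This proves (G1), and Lemma 3.1 completes the proof. ∎

## 4. Incremental Methods That Attain the Bounds

### 4.1 Deterministic methods

The first method combines an accelerated gradient scheme [21] with an outer-approximation routine in the style of Haugazeau [12]. Subtracting constants, we may assume that $f^{(i)}(0)=0$. Put $\tau:=\varepsilon^2/8$ and
$$E_i:=\{(x,s)\in B\times[-1,1]:\ T^{(i)}x=x,\ f^{(i)}(x)\le s\}.$$

User $i$ replaces the projection of $y$ onto $E_i$ by the following routine $\Pi_i(y)$. Start with $O:=B\times[-1,1]$, and repeatedly compute $(x,s):=P_O(y)$.

- If $\|x-T^{(i)}x\|>\tau$, intersect $O$ with $\{(x',s'):\langle x-T^{(i)}x,\,x'-T^{(i)}x\rangle\le0\}$.
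- Otherwise, if $f^{(i)}(x)>s+\tau$, intersect $O$ with $\{(x',s'):f^{(i)}(x)+\langle g,x'-x\rangle\le s'\}$, where $g\in\partial f^{(i)}(x)$.
- Otherwise, return $(x,s)$.

Each cut contains $E_i$ and has distance at least $\tau/\sqrt2$ from $(x,s)$. It therefore increases $\mathrm d_O(y)^2$ by at least $\tau^2/2$. The routine thus stops after $O((1+\|y\|)^2/\tau^2)$ calls. Since $E_i\subset O$, its output satisfies
$$\langle y-\Pi_i(y),\,w-\Pi_i(y)\rangle\le0\qquad(w\in E_i).\tag{9}$$

Equip $(\mathbb R^{d+1})^I$ with the average of the inner products of its factors, and let $\Pi$ apply $\Pi_i$ to the $i$th component. Define
$$V_\lambda:=\Big\{((x_i,s_i))_i:\ x_1=\dots=x_I,\ \tfrac1I\textstyle\sum_is_i\le\lambda\Big\},\qquad\phi_\lambda:=\tfrac12\mathrm d_{V_\lambda}^2.$$

**Algorithm 4.1.**

*Step 0.* Put $R:=\lceil12/\varepsilon\rceil$. Perform Step 1 for all $\lambda\in(\varepsilon/4)\mathbb Z\cap[-1,2]$ during the same laps, starting from $w_0=\bar w_0=0$.

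*Step 1.* In lap $j=0,\dots,R-1$, put $\theta_j:=2/(j+2)$ and compute
$$\begin{aligned}q_j&:=(1-\theta_j)\bar w_j+\theta_jw_j,\\ w_{j+1}&:=\Pi\big(w_j-\nabla\phi_\lambda(q_j)/\theta_j\big),\\ \bar w_{j+1}&:=(1-\theta_j)\bar w_j+\theta_jw_{j+1}.\end{aligned}$$

*Step 2.* Select the smallest $\lambda$ with $\mathrm d_{V_\lambda}(\bar w_R)\le\varepsilon/4$. Writing $\bar w_R=((\bar x_i,\bar s_i))_i$, return $\hat x:=\frac1I\sum_i\bar x_i$.

**Theorem 4.1.** *Under Assumption 2.1, Problem 2.1 can be solved deterministically*

(i) *in $\lceil12/\varepsilon\rceil$ laps with $O(\varepsilon^{-8})$ calls per user, by Algorithm 4.1;*

(ii) *in $\lceil3d\ln(2/\varepsilon)\rceil$ laps with two calls per visit.*

Part (i) needs neither exact projections nor a constraint qualification. We have not optimized its number of local calls. Part (ii) is the classical center of gravity method.

*Proof.* Let $x^\star$ solve (1).

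(i) For $\lambda\ge f^\star$, the point $w^\star:=((x^\star,f^{(i)}(x^\star)))_i$ lies in $V_\lambda\cap\prod_iE_i$, and $\|w^\star\|^2\le2$. Inequality (9) gives
$$\langle\nabla\phi_\lambda(q_j),w_{j+1}-w^\star\rangle\le\tfrac{\theta_j}2\big(\|w_j-w^\star\|^2-\|w_{j+1}-w^\star\|^2-\|w_{j+1}-w_j\|^2\big).$$
The function $\phi_\lambda$ is convex with a 1-Lipschitz gradient, and $\phi_\lambda(w^\star)=0$. Hence
$$\phi_\lambda(\bar w_{j+1})\le(1-\theta_j)\phi_\lambda(\bar w_j)+\tfrac{\theta_j^2}2\big(\|w_j-w^\star\|^2-\|w_{j+1}-w^\star\|^2\big).$$
Divide by $\theta_j^2$ and telescope, using $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$. This gives $\mathrm d_{V_\lambda}(\bar w_R)\le2\sqrt2/(R+1)\le\varepsilon/4$. The selected level therefore satisfies $\lambda\le f^\star+\varepsilon/4$.

Each $(\bar x_i,\bar s_i)$ is a convex combination of outputs of $\Pi_i$. Thus $f^{(i)}(\bar x_i)\le\bar s_i+\tau$, and Proposition 2.1(ii) gives $\|\bar x_i-T^{(i)}\bar x_i\|\le\tau+\varepsilon/2$. Step 2 ensures that
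$$\tfrac1I\sum_i\|\bar x_i-\hat x\|\le\tfrac\varepsilon4,\qquad\tfrac1I\sum_i\bar s_i\le\lambda+\tfrac\varepsilon4.$$
Since $f^{(i)}$ and $\mathrm{Id}-T^{(i)}$ are 1-Lipschitz, $\hat x$ is an $\varepsilon$-solution. Each user runs $\Pi_i$ at $O(\varepsilon^{-2})$ points of norm $O(1/\varepsilon)$, which gives the bound on calls.

(ii) Start with the body $B$. In each lap, evaluate all mappings, function values, and subgradients at the centroid $x$ of the current body. If $\|x-T^{(i)}x\|>\varepsilon$ for some $i$, put $g:=x-T^{(i)}x$. Otherwise, call $x$ *accepted* and let $g$ be the average subgradient, returning $x$ if $g=0$. Keep the part of the body where $\langle g,\cdot-x\rangle\le0$.

The set $S:=x^\star+(\varepsilon/2)(B-x^\star)\subset B$ lies within $\varepsilon$ of $x^\star$. By Proposition 2.1(i), no cut of the first kind removes a point of $S$. Every cut multiplies the volume by at most $1-1/e$ [11]. Within the stated number of laps, some $z\in S$ is therefore removed at an accepted point $x$. Then $f(x)<f(z)\le f^\star+\varepsilon$. Return the accepted point with the least value of $f$. ∎

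### 4.2 Randomized methods

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and that every $T^{(i)}$ is a metric projection. A randomized method solves Problem 2.1 in $O(\sqrt{Id}\,\ln(Id/\varepsilon))$ laps, with a number of calls polynomial in $I$, $d$, and $\ln(1/\varepsilon)$.*

The method follows the central path of the entropic barrier [6], whose derivatives can be estimated by sampling [1]. We give the details in order to count laps. We use three published facts.

- (F1) [6] A real log-concave random variable $Y$ satisfies $|\mathbb E(Y-\mathbb EY)^3|\le2(\mathrm{Var}\,Y)^{3/2}$.
- (F2) [10] If $z$ has a log-concave density $\pi$ on $\mathbb R^\nu$, then $\mathrm{Var}(\ln\pi(z))\le\nu$.
- (F3) [15, 16] Let $V$ be convex and $\Lambda'$-Lipschitz on $B$. The density proportional to $e^{-V}$ can be sampled within total variation $\zeta$ using $\mathrm{poly}(d,\ln(2+\Lambda'),1/\zeta)$ values of $V$. Moreover, the fourth central moment of a real log-concave variable is at most a constant times its squared variance.

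*Proof.* Put $\varphi_i:=f^{(i)}+(3/\varepsilon)\|\cdot-T^{(i)}(\cdot)\|$. This function is convex and $\Lambda$-Lipschitz with $\Lambda:=4/\varepsilon$. Since $f\ge f^\star-2$ on $B$, it suffices to find $x\in B$ with $\frac1I\sum_i\varphi_i(x)\le f^\star+\varepsilon$.

*The barrier.* Use the ordinary inner product on $\mathbb R^\nu$, where $\nu:=I(d+1)$. Define
$$D:=\prod_i\{(x,s):x\in B,\ s\ge\varphi_i(x)\},\qquad Z(\theta):=\ln\int_De^{\langle\theta,z\rangle}\,dz$$
for $\theta=((y_i,-\beta_i))_i$ with all $\beta_i>0$. The gradient and Hessian of $Z$ are the mean and covariance of a log-concave product distribution on $D$. User $i$ can sample the $i$th factor by itself.

Write $\|u\|_\theta^2:=\langle u,\nabla^2Z(\theta)u\rangle$, with dual norm $\|\cdot\|_\theta^*$. By (F2), $\|\theta\|_\theta\le\sqrt\nu$. By (F1), $Z$ is self-concordant, and it tends to infinity at the boundary of its domain. Hence [19, Theorem 2.1.1], if $r:=\|u\|_\theta<1$, then $\theta+u$ is in the domain and
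$$(1-r)^2\nabla^2Z(\theta)\preceq\nabla^2Z(\theta+u)\preceq(1-r)^{-2}\nabla^2Z(\theta).\tag{10}$$

Let $Y:=\{((y_i,0))_i:\sum_iy_i=0\}$. Then $Y^\perp$ consists of the points whose $x$-components agree. We maintain $\sum_iy_i=0$, a common value $\beta_i=\beta$, and
$$\mu(\theta):=\min_{z\in Y^\perp}\|z-\nabla Z(\theta)\|_\theta^*=\max_{v\in Y,\ \|v\|_\theta\le1}\langle\nabla Z(\theta),v\rangle\le0.1.$$

Start with $y_i=0$ and $\beta=1/(100\Lambda\sqrt{I(d+2)})$. Each $x$-marginal is then within a factor $e^{\pm2\beta\Lambda}$ of the uniform density on $B$. That density has mean zero and covariance $\mathrm{Id}/(d+2)$. Thus $\mu\le\sqrt{I(d+2)}\,e^{\beta\Lambda}(e^{2\beta\Lambda}-1)\le0.1$.

*One lap.* Put $H:=\nabla^2Z(\theta)$. The users estimate their own blocks of the mean and covariance so that
$$\|\hat g-\nabla Z(\theta)\|_\theta^*\le0.01,\qquad0.99H\preceq\hat H\preceq1.01H.$$
With $\gamma:=1/(10\sqrt\nu)$, choose $u\in\gamma\theta+Y$ such that $\hat z:=\hat g+\hat Hu\in Y^\perp$. Replace $\theta$ by $\theta+u$, which multiplies $\beta$ by $1+\gamma$.

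The $\hat H$-orthogonal decomposition of $u$ with respect to $Y$ gives
$$r:=\|u\|_\theta\le\frac{0.1\sqrt{1.01}+0.11/\sqrt{0.99}}{\sqrt{0.99}}\le0.22.$$
Integrating (10) gives $\|\nabla Z(\theta+u)-\nabla Z(\theta)-Hu\|_\theta^*\le r^2/(1-r)$. Therefore
$$\mu(\theta+u)\le\frac{r^2/(1-r)+0.01+0.01r}{1-r}\le0.1.$$
Also, $\|\hat z-\nabla Z(\theta)\|_\theta^*\le0.01+1.01r<1/3$.

*The output.* Let $z=((x,s_i))_i\in Y^\perp$ satisfy $\|z-\nabla Z(\theta)\|_\theta^*\le1/3$. We claim that
$$z\in D\qquad\text{and}\qquad\langle\theta,z'-z\rangle\le2\nu\quad(z'\in D).\tag{11}$$
For $\|v\|_\theta=1$, inequality (10) and $\nabla Z(\theta+tv)\in D$ give
$$\sup_D\langle v,\cdot\rangle\ge\langle v,\nabla Z(\theta)\rangle+\int_0^1(1-t)^2\,dt\ge\langle v,z\rangle.$$
So $z\in D$. By (F2), the derivative of $t\mapsto\langle\theta,\nabla Z(t\theta)\rangle$ is at most $\nu/t^2$. Integration over $[1,\infty)$ gives $\sup_D\langle\theta,\cdot\rangle\le\langle\theta,\nabla Z(\theta)\rangle+\nu$. Together with $\|\theta\|_\theta\le\sqrt\nu$, this proves (11).

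Taking $z'=((x^\star,f^{(i)}(x^\star)))_i$ in (11), where $x^\star$ solves (1), gives
$$\tfrac1I\sum_i\varphi_i(x)\le f^\star+2(d+1)/\beta.$$
We therefore return the $x$-component of $\hat z$ from the first lap that starts with $\beta\ge2(d+1)/\varepsilon$. This takes $O(\sqrt\nu\ln(Id/\varepsilon))$ laps.

*The calls.* Since $\mu(\theta)\le0.1$, a point $z$ as in (11) exists at the start of every lap. Choose $z'$ on the graphs of the $\varphi_i$, with $i$th $x$-component maximizing $\langle y_i,\cdot\rangle$ on $B$. Then (11) gives $\sum_i\|y_i\|\le2\nu+2I\beta\Lambda$.

The $i$th factor is sampled by drawing $x$ with density proportional to $e^{\langle y_i,x\rangle-\beta\varphi_i(x)}$ and adding an exponential variable of rate $\beta$ to $\varphi_i(x)$. The exponent has Lipschitz constant $\mathrm{poly}(I,d,1/\varepsilon)$. By (F3) and Chebyshev's inequality, polynomially many calls make all the estimates valid with probability at least $2/3$. ∎

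Combining the four theorems gives the result announced in the abstract.

**Corollary 4.1.** *Fix $I\ge2$. There is a constant $C$ such that the following holds whenever $\varepsilon\le1/600$, $Q\ge(d\ln(1/\varepsilon))^C$, and $d-1\ge256\ln(100\,dQ)$. Up to a factor $O(\ln^2(dQ))$, the least number of laps with which $Q$ calls solve Problem 2.1 is*

| Methods | Mappings | Laps |
|---|---|---|
| deterministic | firmly nonexpansive, or metric projections | $\min\{1/\varepsilon,\ d\ln(1/\varepsilon)\}$ |
| randomized | metric projections | $\min\{1/\varepsilon,\ \sqrt d\ln(1/\varepsilon)\}$ |

*Proof.* The lower bounds are Theorems 3.1 and 3.2. When $1/\varepsilon$ is the smaller term, Algorithm 4.1 fits within the budget $Q$. Otherwise, use Theorem 4.1(ii) or Theorem 4.2. In the latter case $\varepsilon<d^{-1/2}$, so $\ln(Id/\varepsilon)=O(\ln(1/\varepsilon))$. ∎

## 5. Conclusion

We determined, up to logarithmic factors, the number of laps that deterministic incremental methods need for nonsmooth convex optimization with fixed point constraints when the users may do polynomial local work. We did the same for randomized methods when the mappings are projections and the number of users is fixed. At high accuracy the two answers differ by a factor of nearly $\sqrt d$. This resembles the separation between deterministic and randomized volume computation [4, 9]. By Corollary 3.1, a method with polynomially many calls that attains the randomized count at such accuracy must use nearly $\sqrt d$ random bits or more.

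Theorem 4.2 does not cover mappings other than projections, and its factor $\sqrt I$ is not matched by our lower bound. Our lower bounds also use the fixed cyclic order of visits; for orders chosen adaptively or at random, as in [8], the optimal number of visits is not determined here.
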